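# Sharp limits of deflation for delay eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation by invariant pairs, as used in Jarlebring's structured Broyden method, collects eigenvalues one at a time while keeping the minimality index at most $\ell$. For an $n\times n$ problem this leaves room for $\ell n$ eigenvalues. We determine how much of this room can be used in the worst case. For $-\lambda I+A_0+A_1e^{-\lambda}$ with semisimple eigenvalues, the answer is the smallest $N$ with $\sum_{j\ge0}\max(0,N-(2\ell-1)j)\ge n$, which is within $\ell$ of $\sqrt{(4\ell-2)n}$. If the determinant is irreducible as a polynomial in $\lambda$ and $e^{-\lambda}$, the same law, with $p$ in place of $n$, holds for any $p\le n$ distinct eigenvalues. It cannot be improved even for the rightmost ones. For index one and semisimple eigenvalues we also find the exact worst case for the delays $1,\dots,q$, about $\sqrt{2n/q}$, and for $-\lambda^2I+A_0+A_1e^{-\lambda}$, about $2\sqrt n$. As a consequence we obtain the smallest dimension of a subspace into which all solutions of a retarded equation with constant coefficients and delays $1,\dots,q$ can collapse.

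## 1. Introduction

The subject of this paper is the delay eigenvalue problem $M(\lambda)v=0$ with

$$M(\lambda)=-\lambda^dI+A(e^{-\lambda}),\qquad A(\mu)=A_0+\mu A_1+\dots+\mu^qA_q, \tag{1.1}$$

where $A_j\in\mathbb C^{n\times n}$, $d\in\{1,2\}$, and the basic delay is scaled to one. Several eigenvalues can be stored in an *invariant pair*, i.e., a pair $(X,S)\in\mathbb C^{n\times p}\times\mathbb C^{p\times p}$ with $XS^d=\sum_jA_jXe^{-jS}$. The pair is *minimal* if

$$V_\ell(X,S)=\begin{bmatrix}X\\ XS\\ \vdots\\ XS^{\ell-1}\end{bmatrix}$$

has full column rank for some $\ell$. The least such $\ell$ is its *minimality index*.

Kressner [14] introduced invariant pairs for general nonlinear eigenproblems and showed that the index never exceeds $p$. Effenberger [3] built a deflation technique on them, in which the pair grows by one column at a time; see also the survey [7] and the software [2]. Jarlebring [10] combined this technique with a structured version of Broyden's method. The structure requires index one, and a slower variant is proposed for higher indices [10, Remark 4.3]. In an experiment with a delay problem, index two yields $2n$ eigenvalues [10, Section 6]. Index one is also the choice in more recent work [11].

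We ask how many eigenvalues such a method can reach, however well its nonlinear solver performs. The relevant quantity is

$$N_\ell=\max\{\operatorname{rank}V_\ell(X,S):\ (X,S)\text{ an invariant pair of }M\}.$$

No pair of index at most $\ell$ has more than $N_\ell$ columns, and this number is reached if the eigenvalues are semisimple (Section 2). For a monic matrix polynomial, $N_1=n$. For (1.1) we show that the least possible value is as follows.

| Problem | Index | The least $N_\ell$ is the smallest integer $N\ge0$ with | Size for large $n$ |
|---|---|---|---|
| $d=1$, $q=1$ | any $\ell$ | $n\le\sum_{j\ge0}\max(0,N-(2\ell-1)j)$ | $\sqrt{(4\ell-2)n}$ |
| $d=1$, any $q$ | $\ell=1$ | $n\le qN(N+1)/2$ | $\sqrt{2n/q}$ |
| $d=2$, $q=1$ | $\ell=1$ | $4n\le N^2+5N-2$ | $2\sqrt n$ |

The bounds on $N_\ell$ need no assumption on the matrices, and they are attained by real problems with simple eigenvalues. For $d=q=1$ and $n=10^4$, the worst case is 141 eigenvalues with index one and 244 with index two. An index of at least $n/2$ is needed to guarantee $n$ eigenvalues. The extremal problems are not generic.

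The known instances of $N_1<n$ come from the theory of *pointwise degeneracy*, where all solutions of a delay-differential equation enter a proper subspace in finite time. Popov [16] gave a single-delay example with $n=3$, and the theory was developed by Asner and Halanay [1] and Kappel [13], among others. It is known from this literature that one delay cannot cause degeneracy if $n=2$ or $\operatorname{rank}A_1=1$. Both facts are special cases of Theorem 4.3. We are not aware of an earlier determination of the largest possible degeneracy for general $n$, or of sharp bounds for $\ell>1$.

We borrow several ideas. The commutator form of our first construction is Popov's, and the description of degenerate directions by entire functions is classical; see [13]. The number $N(N+1)/2$ also counts the eigenvalues of a generic $(N+1)\times N$ two-parameter pencil [17]. Our use of gaps in a sequence of degrees resembles the treatment of points in the plane by Gruson and Peskine [6].

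We first construct extremal problems (in Section 3). We then prove the bound for one delay, together with its version for prescribed eigenvalues (in Section 4). Commensurate delays and pointwise degeneracy are treated in Section 5, and the quadratic problem in Section 6.

## 2. Background and basic observations

For an entire matrix function $G(\lambda)=\sum_jG_j\lambda^j$ with $n$ columns, write $G(X,S)=\sum_jG_jXS^j$. Invariance then means $M(X,S)=0$. Multiplying power series gives

$$(FG)(X,S)=F(G(X,S),S). \tag{2.1}$$

Since $\lambda I-S$ divides $\lambda^jI-S^j$, the function $(G(\lambda)X-G(X,S))(\lambda I-S)^{-1}$ is entire. Hence

$$G(X,S)=0\iff G(\lambda)X(\lambda I-S)^{-1}\text{ is entire}. \tag{2.2}$$

Note also that $M(\lambda)^{-1}=O(\lambda^{-d})$ as $\lambda\to+\infty$. In particular $M^{-1}$ is meromorphic.

**Lemma 2.1 (Annihilating rows).** *A polynomial row vector $y$ satisfies $y(X,S)=0$ for all invariant pairs if and only if $yM^{-1}$ is entire. The rows of degree less than $\ell$ with this property form a space of dimension $\ell n-N_\ell$.*

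*Proof.* If $yM^{-1}$ is entire, apply (2.1) to $y=(yM^{-1})M$.

Conversely, suppose that a column $h$ of $M^{-1}$ has the principal part $\sum_{j<a}x_j(\lambda-\lambda_0)^{j-a}$ at $\lambda_0$. Let $X=[x_0,\dots,x_{a-1}]$, and let $S$ be the upper Jordan block at $\lambda_0$. The columns of $X(\lambda I-S)^{-1}$ are the principal parts of $(\lambda-\lambda_0)^jh$ for $j=a-1,\dots,0$. Since $Mh$ is constant, (2.2) shows that the pair is invariant. It also shows that $y(X,S)=0$ makes $yh$ analytic at $\lambda_0$.

Finally, the rows of degree less than $\ell$ that annihilate $(X,S)$ form the left null space of $V_\ell(X,S)$. If two pairs are invariant, so is $([X,X'],\operatorname{diag}(S,S'))$. A pair of maximal rank therefore has the intersection of all these null spaces as its own. ∎

Given a pair of index one, the method in [10] seeks the next column from

$$M(\lambda)v+U(\lambda)u=0,\qquad X^Hv=0,\qquad c^Hv=1, \tag{2.3}$$

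where $U(\lambda)=M(\lambda)X(\lambda I-S)^{-1}$. Every iterate satisfies the two linear constraints [10, Theorem 3.1].

**Proposition 2.2 (Meaning of $N_\ell$).**

*(a) If all eigenvalues are semisimple, every invariant pair of index at most $\ell$ with fewer than $N_\ell$ columns can be extended by an eigenpair so that the index remains at most $\ell$.*

*(b) Let an invariant pair of index one have $N_1$ columns. Under the two constraints in (2.3), $\|M(\lambda)v+U(\lambda)u\|$ is bounded away from zero for $\lambda$ in any bounded set.*

*Proof.* (a) There are no Jordan chains of length two, so only $a=1$ occurs in the proof of Lemma 2.1. Thus the vectors $V_\ell(v,\lambda)$, taken over all eigenpairs, span a space of dimension $N_\ell$. One of them lies outside the range of $V_\ell(X,S)$.

(b) Let $P_\perp$ be the orthogonal projector onto $\operatorname{range}(X)^\perp$. By Lemma 2.1 and a comparison of dimensions, $H=P_\perp M^{-1}$ is entire. We have $v=H(\lambda)(M(\lambda)v+U(\lambda)u)$ and $\|v\|\ge1/\|c\|$. ∎

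Hence no choice of starting values, damping or Jacobian update takes the method past $N_1$ eigenvalues.

We need two more tools. The first is a *reduced basis* of a module $\mathcal A$ of polynomial rows; cf. [5]. Let $\operatorname{lc}_j(\mathcal A)\subset\mathbb C^{1\times n}$ consist of the degree-$j$ coefficients of the elements of degree at most $j$. These spaces increase with $j$. Pick elements degree by degree, so that the leading coefficients of those of degree at most $j$ form a basis of $\operatorname{lc}_j(\mathcal A)$. This gives at most $n$ rows, independent over the rational functions. Repeated cancellation of leading coefficients shows that each element of degree at most $j$ is a polynomial combination of the basis rows of degree at most $j$.

**Lemma 2.3 (Finitely many zeros).** *Let $f(\lambda)=\sum_{j=0}^af_j(\lambda)e^{-j\lambda}$, with polynomials $f_j$ and $f_0\ne0$. If $f$ has finitely many zeros, then $f=f_0$.*

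*Proof.* By Hadamard's factorization theorem, $f$ is a polynomial times $e^{\alpha\lambda}$. Distinct exponentials are linearly independent over the polynomials, so $\alpha=0$ and $f=f_0$. ∎

## 3. Problems with few independent eigenvectors

Let $d=1$. Choose distinct real numbers $\lambda_1,\dots,\lambda_n$ and integers $n_0\ge\dots\ge n_{k-1}\ge1$ with sum $n$. Set $n_b=0$ for $b\ge k$, and assume that

$$n_{b+q}<n_b,\qquad b=0,\dots,k-1. \tag{3.1}$$

Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $f_{a,b}=(\lambda_j^ae^{-b\lambda_j})_{j=1}^n$. A nonzero real combination of the functions $\lambda^ae^{-b\lambda}$, $0\le a<n_b$, has at most $n-1$ real zeros [15, Part V, Problem 75]. The corresponding vectors $f_{a,b}$ are therefore a basis of $\mathbb R^n$. Define a nilpotent matrix $Z$ on this basis by

$$Zf_{a,0}=0,\qquad Zf_{a,b}=f_{a,b-1}\quad(b\ge1),$$

and set

$$A_0=\Lambda,\qquad A_j=(\Lambda Z-Z\Lambda)Z^{j-1},\quad j=1,\dots,q. \tag{3.2}$$

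**Theorem 3.1 (Extremal family).** *For (3.2) we have $\det M(\lambda)=\prod_j(\lambda_j-\lambda)$, $\operatorname{rank}A_1\le k$, and*

$$N_\ell\le n_0+(k-1)(\ell-1).$$

*Proof.* If $a+1<n_b$, then $\Lambda f_{a,b}=f_{a+1,b}$ is a basis vector, and $A_1f_{a,b}=0$. This leaves only $k$ basis vectors, so $\operatorname{rank}A_1\le k$. The range of $Z^q$ is spanned by the $f_{a,b}$ with $a<n_{b+q}$, so (3.1) gives $A_1Z^q=0$. Therefore

$$A(\mu)(I-\mu Z)=\Lambda-\mu\Lambda Z+\mu A_1(I-\mu^qZ^q)=(I-\mu Z)\Lambda. \tag{3.3}$$

Since $I-\mu Z$ is invertible for every $\mu$, the determinant formula follows. The eigenvectors are the columns of

$$X=I-Ze^{-\Lambda}.$$

If $a<n_{b+1}$, then $Xf_{a,b}=f_{a,b}-Zf_{a,b+1}=0$. Thus $V_\ell(X,\Lambda)$ annihilates every $f_{a,b}$ with $a+\ell-1<n_{b+1}$. Its rank, which is $N_\ell$, is at most $n_0+\sum_{b\ge1}\min(n_b,\ell-1)$. ∎

The proof shows that $XZ=0$. Hence $X$ is a projector with kernel $\operatorname{range}(Z)$. By the zero count above, a nonzero vector in this kernel has at least $n_0+1$ nonzero entries. Any $n_0$ of the eigenvectors are therefore independent, and the obstruction is invisible until the last possible column has been computed.

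**Example 3.2 (Three dimensions).** Take $q=1$ and $(n_0,n_1)=(2,1)$, and scale the delay to $\log2$. With the eigenvalues $0,-1,-2$ we obtain a problem of Popov's type,

$$M(\lambda)=-\lambda I+\begin{bmatrix}0&&\\&-1&\\&&-2\end{bmatrix}+2^{-\lambda}\begin{bmatrix}0&-2&2\\-1&0&1\\-2&2&0\end{bmatrix},\qquad X=\begin{bmatrix}0&4&-4\\-1&5&-4\\-1&4&-3\end{bmatrix}.$$

The three eigenvectors sum to zero.

## 4. One delay

In this section $d=q=1$ and $\operatorname{rank}A_1\le k$, where $1\le k\le\infty$. We write

$$\mathcal M(\lambda,\mu)=-\lambda I+A_0+\mu A_1,\qquad \varphi_{\ell,k}(N)=\sum_{0\le j<k}\max(0,N-(2\ell-1)j),$$

and $\varphi_\ell=\varphi_{\ell,\infty}$.

### 4.1. Structure of the annihilating rows

Consider either all invariant pairs or one fixed minimal pair. Let $\mathcal Q$ be the module of polynomial rows that annihilate the pairs considered. Let $\rho_j$ be the codimension of $\{y\in\mathcal Q:\deg y<j\}$ among the rows of degree less than $j$. Thus $\rho_\ell=N_\ell$ in the first case, and $\rho_\ell=\operatorname{rank}V_\ell(X,S)$ in the second.

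For a polynomial row $y$, invariance gives $(y(\lambda I-A_0))(X,S)=(yA_1)(X,S)\,e^{-S}$. We may therefore define a second module by

$$\mathcal P=\{y:\ yA_1\in\mathcal Q\}=\{y:\ y(\lambda I-A_0)\in\mathcal Q\}.$$

The numbers $\delta_j=n-\dim\operatorname{lc}_j(\mathcal Q)$ and $\varepsilon_j=n-\dim\operatorname{lc}_j(\mathcal P)$ are nonincreasing, and $\rho_j=\delta_0+\dots+\delta_{j-1}$. They satisfy

$$\delta_{j+1}\le\varepsilon_j,\qquad \sum_{i<j}\varepsilon_i\le\sum_{i<j}\delta_i,\qquad \varepsilon_0\le k. \tag{4.1}$$

The first inequality holds because multiplication by $\lambda I-A_0$ preserves leading coefficients. The second holds because $y\mapsto yA_1$ induces an injection from the rows of degree less than $j$ modulo $\mathcal P$ into those modulo $\mathcal Q$. The third holds because $\mathcal P$ contains the left null space of $A_1$.

**Lemma 4.1 (Counting).** *There is an $m\ge1$ such that $\delta_m=\varepsilon_{m-1}$ and $\rho_m\le\varphi_{\ell,k}(\rho_\ell)$ for all $\ell\ge1$.*

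*Proof.* Let $m\le\infty$ be the first index with $\delta_m=\varepsilon_{m-1}$. For $1\le j<m$, (4.1) gives $\delta_j\le k-1$ and $\sum_{i=1}^j(\delta_i+1)\le\sum_{i<j}\delta_i$. The latter means

$$\delta_j\le\delta_0-j. \tag{4.2}$$

In particular $m$ is finite.

If $m\le\ell$, then $\rho_m\le\rho_\ell\le\varphi_{\ell,k}(\rho_\ell)$. Otherwise put $t=\delta_\ell\le\min(k-1,\delta_0-\ell)$. For $1\le i\le t$, (4.2) shows that at most $\delta_0-\ell+1-i$ indices $j\in[\ell,m)$ have $\delta_j\ge i$. Monotonicity gives $\delta_0\le\rho_\ell-(\ell-1)t$. Hence

$$\rho_m\le\rho_\ell+\sum_{i=1}^t(\delta_0-\ell+1-i)\le(t+1)\rho_\ell-(2\ell-1)\frac{t(t+1)}2.$$

The right-hand side equals $\sum_{j=0}^t(\rho_\ell-(2\ell-1)j)$, which is at most $\varphi_{\ell,k}(\rho_\ell)$. ∎

It remains to bound $\rho_m$ from below. Put $\nu=n-\delta_m$. If $\nu=0$, then $\rho_m\ge\delta_0=n$, so suppose that $\nu\ge1$.

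Let $Q$ consist of the $\nu$ rows of degree at most $m$ in a reduced basis of $\mathcal Q$. The sum $D$ of their degrees satisfies

$$D=\sum_{j<m}(\delta_j-\delta_m)\le\rho_m-(n-\nu). \tag{4.3}$$

Since $\varepsilon_{m-1}=\delta_m$, a reduced basis of $\mathcal P$ has $\nu$ rows of degree at most $m-1$. Collect them in $P$. The rows of $P(A_0-\lambda I)$ and of $PA_1$ lie in $\mathcal Q$ and have degree at most $m$. Thus there are $\nu\times\nu$ matrix polynomials $K_0,K_1$ with

$$P(\lambda)\mathcal M(\lambda,\mu)=(K_0(\lambda)+\mu K_1(\lambda))\,Q(\lambda). \tag{4.4}$$

**Lemma 4.2 (Degree bound).** *If $H=QM^{-1}$ is entire, then $\rho_m\ge n$.*

*Proof.* With $K=K_0+e^{-\lambda}K_1$, equation (4.4) gives $KH=P$. The matrix $P(\lambda)$ has rank $\nu$ for all but finitely many $\lambda$, so $\det K$ has finitely many zeros. Setting $\mu=0$ in (4.4) shows that $\det K_0\not\equiv0$. By Lemma 2.3, $\det K$ is a polynomial.

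Choose $\nu$ columns in which $P$ has a nonzero minor. The same minor of $H$ is rational, entire and nonzero, so it is a nonzero polynomial. It is also $O(\lambda^{D-\nu})$ as $\lambda\to+\infty$. Therefore $D\ge\nu$, and (4.3) finishes the proof. ∎

### 4.2. The sharp bound

**Theorem 4.3 (One delay).** *If $d=q=1$ and $\operatorname{rank}A_1\le k$, then*

$$n\le\varphi_{\ell,k}(N_\ell)\qquad\text{for all }\ell\ge1.$$

*Conversely, let $n\le\varphi_{\ell,k}(N)$. Then some real problem with $\operatorname{rank}A_1\le k$ has $N_\ell\le N$, and its spectrum consists of $n$ simple eigenvalues at any prescribed distinct real points.*

*Proof.* Apply Section 4.1 to all invariant pairs. By Lemma 2.1, $QM^{-1}$ is entire, so Lemmas 4.1 and 4.2 give the inequality.

For the converse, replace $k$ by the number of positive terms in $\varphi_{\ell,k}(N)$. Set

$$n_b=N-(k-1)(\ell-1)-b,\qquad b=0,\dots,k-1.$$

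These integers are positive and strictly decreasing, and their sum is $\varphi_{\ell,k}(N)$. Decrease the last positive one repeatedly until the sum is $n$, and apply Theorem 3.1. ∎

**Remark 4.4 (Size of the bound).** With $a=2\ell-1$ we have $N^2/(2a)\le\varphi_\ell(N)\le(N+a/2)^2/(2a)$. The least value of $N_\ell$ is therefore within $\ell$ of $\sqrt{(4\ell-2)n}$. Moreover, $\varphi_\ell(n-1)<n$ if and only if $\ell\ge n/2$. These are exactly the indices for which $N_\ell\ge n$ always holds.

### 4.3. Prescribed eigenvalues

In applications one wants particular eigenvalues, usually the rightmost ones. Some assumption is then necessary, since in a diagonal problem infinitely many eigenvalues can share an eigenvector. We call the problem *irreducible* if $\det\mathcal M$ is irreducible in $\mathbb C[\lambda,\mu]$. For $n\ge2$ such a problem has infinitely many eigenvalues, by Lemma 2.3.

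We use Bertini's theorem in the following form [12]. If polynomials in $\mathbb C[\lambda,\mu]$ have no common factor, and their ratios generate a field of transcendence degree two, then a generic linear combination of them is irreducible.

**Theorem 4.5 (Prescribed eigenvalues).** *Let $d=q=1$ and $p\le n$.*

*(a) Every minimal invariant pair with $p$ columns of an irreducible problem satisfies*

$$p\le\varphi_\ell(\operatorname{rank}V_\ell(X,S))\qquad\text{for all }\ell\ge1.$$

*(b) If $N<p\le\varphi_\ell(N)$, there is a real irreducible problem of size $n$ whose $p$ rightmost eigenvalues are real and simple, and whose eigenpairs for them form a pair with $\operatorname{rank}V_\ell(X,S)\le N$.*

*Proof.* (a) Apply Section 4.1 to the given pair. By Lemma 4.1 it suffices to show that $\rho_m\ge p$, and we may assume that $\nu\ge1$.

Use the Smith form to write $P=[P_1\ \ 0]F$ and $Q=[Q_1\ \ 0]G$. Here $F(\lambda),G(\lambda)$ are unimodular, and $P_1,Q_1$ are square with nonzero determinants. By (4.4),

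$$F\mathcal MG^{-1}=\begin{bmatrix}M_{11}&0\\M_{21}&M_{22}\end{bmatrix},$$

where $M_{11}$ is $\nu\times\nu$ and $M_{22}$ may be empty. By irreducibility, one of the diagonal blocks has a nonzero constant determinant. Now substitute $\mu=e^{-\lambda}$.

If $\det M_{11}$ is constant, then $QM^{-1}=Q_1[M_{11}^{-1}\ \ 0]F$ is entire. Lemma 4.2 gives $\rho_m\ge n\ge p$.

If $\det M_{22}$ is constant, split $G(X,S)$ into block rows $X_1,X_2$. Invariance and (2.1) give $X_2=-(M_{22}^{-1}M_{21})(X_1,S)$. The span of the rows of $X_1S^j$, $j\ge0$, therefore contains the rows of $X_2$. Since $G$ is unimodular, it contains those of $X$, and by minimality it is $\mathbb C^{1\times p}$.

Thus $y\mapsto y(X_1,S)$ maps $\mathbb C[\lambda]^{1\times\nu}$ onto $\mathbb C^{1\times p}$. This map vanishes on the row module of $Q_1$, whose codimension is $\deg\det Q_1$. As $\det Q_1$ divides every maximal minor of $Q$, we get $p\le\deg\det Q_1\le D\le\rho_m$.

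(b) Start with the problem of size $p$ constructed in Theorem 4.3, for which $n_0\le N<p$. We claim that $\mathcal M(\lambda,\mu)$ is injective on $\operatorname{range}(X)$ except at finitely many points.

By (3.3), a null vector requires $\lambda=\lambda_j$ for some $j$ and is a multiple of $(I-\mu Z)e_j$. If this vector lay in $\operatorname{range}(X)$ for two values of $\mu$, then $Ze_j\in\operatorname{range}(X)\cap\operatorname{range}(Z)=\{0\}$. The vector $e_j$ would then consist of values of a nonzero polynomial of degree at most $n_0-1\le p-2$ with $p-1$ zeros. This proves the claim.

Let $\alpha=\min_j\lambda_j$, and append the diagonal block $(\alpha-2-\lambda)I_{n-p}$. Change the real basis so that $\operatorname{range}(X)$ is spanned by the first $r<n$ unit vectors. We perturb only the remaining columns, so $(X,\Lambda)$ stays invariant.

Suppose that the first $j$ columns of $\mathcal M$, where $r\le j\le n-2$, are independent outside a finite set $\Sigma$. Add $a\in\mathbb C^n$ to the next column. The triples $(\lambda,\mu,a)$ with $(\lambda,\mu)\notin\Sigma$ for which the $j+1$ columns are dependent form a variety of dimension $j+2\le n$. Its fibre over a generic $a$ is finite. By induction, we can make the first $n-1$ columns independent outside a finite set. The cofactors $c_1,\dots,c_n$ of the last column then have no common factor.

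Adding $a+\mu b$ to the last column adds $\sum_j(a_j+\mu b_j)c_j$ to the determinant. Up to sign, $c_n$ is monic of degree $n-1\ge1$ in $\lambda$. Some ratio $c_j/c_n$ depends on $\lambda$, since otherwise $c_n$ would divide all $c_j$. The variable $\mu=\mu c_n/c_n$ is also a ratio. By Bertini's theorem, the determinant is irreducible for generic $a,b$.

All these perturbations can be chosen real and arbitrarily small. Eigenvalues with $\operatorname{Re}\lambda\ge\alpha-1$ satisfy $|\lambda|\le\|A_0\|+\|A_1\|e^{1-\alpha}$. By Rouché's theorem this half-plane still contains exactly $p$ eigenvalues, counted with multiplicity, and they are $\lambda_1,\dots,\lambda_p$. ∎

For irreducible problems and $p\le n$, the general bound $p$ on the minimality index thus improves to $\lceil p/2\rceil$, and no further.

## 5. Commensurate delays

For index one it is more convenient to use polynomials in $\mu=e^{-\lambda}$. We allow $d\in\{1,2\}$ in the derivation, since it is used again in Section 6. Put $r=N_1$, assume that $r<n$, and let

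$$\mathcal R=\{y\in\mathbb C[\mu]^{1\times n}:\ y(e^{-\lambda})M(\lambda)^{-1}\text{ is entire}\}.$$

Since $A(e^{-\lambda})M^{-1}=I+\lambda^dM^{-1}$, this module is closed under $y\mapsto yA$. By Lemma 2.1, a reduced basis has $n-r$ constant rows. It has at most $r$ further rows, of degrees $1\le d_1\le d_2\le\cdots$.

Set $d_0=0$. Let $t\le r$ be the largest index such that $d_j\le d_{j-1}+q$ for $1\le j\le t$. Let $Q(\mu)$ consist of the first $\nu=n-r+t$ basis rows. The rows of $QA$ have degree at most $d_t+q$, and every omitted basis row has larger degree. Hence $QA=KQ$ for a square matrix polynomial $K(\mu)$. Consequently

$$Q(e^{-\lambda})=L(\lambda)H(\lambda),\qquad L(\lambda)=K(e^{-\lambda})-\lambda^dI, \tag{5.1}$$

where $H(\lambda)=Q(e^{-\lambda})M(\lambda)^{-1}$ is entire.

Let $\mathcal O$ be the ring of entire functions. Put $\mathcal C=\mathcal O^\nu/L\mathcal O^\nu$, and let $\mathcal C_0$ be the image of $\mathbb C[\mu]^\nu$ in $\mathcal C$.

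**Lemma 5.1 (A finite quotient).** *We have $\dim\mathcal C=d\nu$. The subspace $\mathcal C_0$ is closed under multiplication by $\mu$ and by $g(\lambda^d)$ for every entire $g$. It is a quotient of $\mathbb C[\mu]^\nu/Q\,\mathbb C[\mu]^n$, and $\dim\mathcal C_0\le qt(t+1)/2$.*

*Proof.* If $\det L(\lambda)=0$, then by (5.1) the number $\mu=e^{-\lambda}$ is one of the finitely many points where $Q$ loses rank, and $\lambda^d$ is an eigenvalue of $K(\mu)$. So $\det L$ has finitely many zeros. By Lemma 2.3, $\det L(\lambda)=\chi(\lambda^d)$ with $\chi(s)=\det(K(0)-sI)$.

A matrix over $\mathcal O$ can be diagonalized by left and right factors that are invertible over $\mathcal O$ [8]. Therefore $\dim\mathcal C$ is the number of zeros of $\det L$, counted with multiplicity, which is $d\nu$.

In $\mathcal C$ we have $\lambda^dx=K(\mu)x$ for every $x\in\mathbb C[\mu]^\nu$, so $\mathcal C_0$ is closed under multiplication by $\lambda^d$. The function $\chi(\lambda^d)$ annihilates $\mathcal C$, and every entire $g$ is congruent to a polynomial modulo $\chi$. This gives the closure property.

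Finally, (5.1) shows that $Q\,\mathbb C[\mu]^n$ maps to zero. Its codimension in $\mathbb C[\mu]^\nu$ is at most the degree of any nonzero maximal minor of $Q$. That degree is at most $d_1+\dots+d_t\le qt(t+1)/2$. ∎

**Theorem 5.2 (Commensurate delays).** *If $d=1$, then*

$$n\le q\,N_1(N_1+1)/2.$$

*Conversely, if $n\le qr(r+1)/2$, some real problem with exactly $n$ eigenvalues, all real and simple, has $N_1\le r$.*

*Proof.* The inequality is clear if $N_1=n$. Otherwise Lemma 5.1 gives $\mathcal C_0=\mathcal C$. With $r=N_1$ we obtain $n\le(r-t)+qt(t+1)/2\le qr(r+1)/2$.

For the converse, list each of $r,r-1,\dots,1$ exactly $q$ times. Decrease the last positive entry repeatedly until the sum is $n$, and apply Theorem 3.1. ∎

The theorem has a direct meaning for the equation

$$\dot x(t)=A_0x(t)+A_1x(t-1)+\dots+A_qx(t-q),\qquad t>0. \tag{5.2}$$

Let $\mathcal X(t)\subset\mathbb C^n$ be the set of values $x(t)$ obtained from all continuous initial functions on $[-q,0]$.

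**Corollary 5.3 (Maximal pointwise degeneracy).** *Let $r$ be the smallest positive integer with $n\le qr(r+1)/2$. Then $\dim\mathcal X(t)\ge r$ for every equation (5.2) and every $t>0$. For some real equation, equality holds for all $t\ge qr$.*

*Proof.* For an invariant pair, $Xe^{(t-t_0)S}w$ solves (5.2) for every $w$. Hence $\dim\mathcal X(t_0)\ge N_1\ge r$.

Now take the problem constructed in Theorem 5.2, where $k\le qr$. Put $z(t)=\sum_{j<k}Z^jx(t-j)$. By (3.3) we have the polynomial identity $(I-\mu Z)^{-1}A(\mu)=\Lambda(I-\mu Z)^{-1}$, which gives $\dot z=\Lambda z$ for $t>k-1$. For $t\ge k$ it follows that $x(t)=z(t)-Zz(t-1)=Xz(t)$, and $\operatorname{rank}X\le r$. ∎

**Remark 5.4 (Time-periodic coefficients).** There is no corresponding lower bound for the periodic problems of [10, Section 7]. There $M(\lambda)v=w(1)-v$, where $\dot w=(A(t)+e^{-\lambda}B(t)-\lambda I)w$ and $w(0)=v$. For $n=2$, take $A=0$, $B=2e_1e_2^T$ on $[0,\frac12)$, and $A=\pi(e_2e_1^T-e_1e_2^T)$, $B=0$ on $[\frac12,1)$. Then

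$$M(\lambda)=\begin{bmatrix}-1&-\mu\\ \mu&\mu^2-1\end{bmatrix},\qquad\det M\equiv1.$$

Direct sums give $N_\ell=0$ for every even $n$. This is the deadbeat effect known from act-and-wait control [9].

## 6. Quadratic time-delay system

We now take $d=2$ and $q=1$, which is the class used in the experiments of [10, Section 6]. The eigenvalues $\pm\lambda$ normally give two points $(s,\mu)=(\lambda^2,e^{\mp\lambda})$ in the plane. For $\lambda\in\pi\mathrm i\mathbb Z$ they give only one. This accounts for the term $5N$ in the bound.

Let $\Pi_j$ denote the real polynomials in $(s,\mu)$ of total degree at most $j$. A finite set is *independent* for $\Pi_j$ if all real data on it can be interpolated from $\Pi_j$. It is *unisolvent* if the interpolant is also unique. The first lemma uses the Hilbert–Burch description of points in the plane; cf. [4, Chapter 3].

**Lemma 6.1 (Realization).** *Let $\Sigma\subset\mathbb R^2$ be unisolvent for $\Pi_{r-1}$. Let $\chi(s)$ be a real monic polynomial of degree $n>r$ that vanishes on $\Sigma$. Then there is a real $n\times n$ pencil $E=sI-A_0-\mu A_1$ with $\det E=\chi(s)$ whose first $r$ columns are dependent at every point of $\Sigma$.*

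*Proof.* For $j=0,\dots,r$, let $g_j\in s^{r-j}\mu^j+\Pi_{r-1}$ vanish on $\Sigma$. The polynomials $g_0$ and $g_r$ are coprime, because their leading forms are.

Suppose that $f\in\Pi_a$, $a\ge r$, vanishes on $\Sigma$ and has degree at most $r$ in $\mu$. Cancelling terms of highest total degree gives $f=\sum_jc_j(s)g_j$ with $\deg c_j\le a-r$, since the remainder lies in $\Pi_{r-1}$ and vanishes on $\Sigma$. With $\mathcal G=\operatorname{span}(g_0,\dots,g_r)$ we obtain

$$sg_j-\mu g_{j-1}\in\mathcal G\quad(1\le j\le r),\qquad \chi=s^{n-r}g_0+\sum_{j<n-r}s^jw_j,\quad w_j\in\mathcal G.$$

Put $z_0=g_0$ and $z_{j+1}=sz_j+w_{n-r-1-j}$, so that $z_{n-r}=\chi$. Let $y=(g_1,\dots,g_r,z_0,\dots,z_{n-r-1})$. The $n$ relations for $sg_j$ and $sz_j$ can be written as $yE=\chi e_n^T$, with $E$ of the required form.

From $(\det E)\,y=\chi e_n^T\operatorname{adj}E$ and coprimality, $\chi$ divides $\det E$. Comparing total degrees and the coefficients of $s^n$ gives $\det E=\chi$.

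The first $r$ columns of $E$ vanish below row $r+1$. Their upper $(r+1)\times r$ block has rank $r$ over $\mathbb R(s,\mu)$, and $(g_1,\dots,g_r,g_0)$ is a left null vector. The vector of signed maximal minors is a rational multiple of it, and by coprimality a polynomial multiple. Hence these minors vanish on $\Sigma$. ∎

**Lemma 6.2 (Symmetric nodes).** *Let $j\ge0$ and $\kappa=\lfloor\frac12\dim\Pi_j\rfloor$. There are distinct $\xi_1,\dots,\xi_\kappa>0$ such that the $2\kappa$ points $(\xi_i^2,e^{\pm\xi_i})$ are independent for $\Pi_j$.*

*Proof.* Arrange the monomials $s^a\mu^b$ in columns indexed by $a$, with height $b$. Remove $\kappa$ pairs in succession as follows. Take the nonempty column with the largest $a$. If it has at least two elements, remove its lowest and its highest. If it has one, remove it together with the highest element of column $a-1$.

Each removed pair has $b\ne b'$, and it is the only pair then present with its value of $(a+a',|b-b'|)$. This is clear in the first case. In the second case, let column $a$ originally have heights $0,\dots,h$. It has lost at least as many elements from the top as from the bottom, so its last element has $b\le h/2$. Column $a-1$ is intact, with heights $0,\dots,h+1$, and its top is strictly farthest from $b$.

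Let $\Delta_i$ be the interpolation determinant for the monomials in pairs $i,\dots,\kappa$ at the points given by $\xi_i,\dots,\xi_\kappa$, and let $\Delta_{\kappa+1}=1$. Expand $\Delta_i$ along the two rows belonging to $\xi_i$. The result is a combination of the linearly independent functions

$$\xi_i^{2(a+a')}\sinh(|b-b'|\xi_i),\qquad b\ne b'.$$

By uniqueness, the function belonging to pair $i$ has coefficient $\pm2\Delta_{i+1}$. We can therefore choose $\xi_\kappa,\dots,\xi_1>0$ in turn so that every $\Delta_i\ne0$. ∎

**Theorem 6.3 (Quadratic problem).** *If $d=2$ and $q=1$, then*

$$4n\le N_1^2+5N_1-2.$$

*Conversely, if $4n\le r^2+5r-2$ for a positive integer $r$, some real problem with exactly $2n$ eigenvalues, all simple, has $N_1\le r$.*

*Proof.* The inequality is clear if $N_1=n$. Otherwise use the notation of Section 5, with $r=N_1$. By Lemma 5.1, $\mathcal C_0$ is closed under multiplication by even entire functions, so $\mathcal C=\mathcal C_0+\lambda\mathcal C_0$. In particular $\mathcal C_0\ne0$, which forces $t\ge1$ and $d_1=1$.

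Since $\lambda(1-\mu^2)=2\mu\,\lambda\sinh\lambda$ is $\mu$ times an even function, we have $\lambda(1-\mu^2)\mathcal C_0\subset\mathcal C_0$. Multiplication by $\lambda$ therefore maps $\mathcal C_0/(1-\mu^2)\mathcal C_0$ onto $\mathcal C/\mathcal C_0$. Hence

$$\dim\mathcal C/\mathcal C_0\le(\nu-\operatorname{rank}Q(1))+(\nu-\operatorname{rank}Q(-1)).$$

The constant rows of $Q$ make each term at most $t$. The row of degree one has its leading coefficient outside their span, so it lies outside their span at $1$ or at $-1$. The sum is thus at most $2t-1$, and

$$2(n-r+t)=\dim\mathcal C\le\frac{t(t+1)}2+2t-1.$$

Since $t\le r$, the inequality follows.

For the converse, the case $n\le r$ is covered by $A_0=\operatorname{diag}(1,\dots,n)$ and $A_1=0$. Let $n>r$, so that $r\ge2$. Consider the points $(\lambda^2,e^{-\lambda})$ for

$$\lambda=\pm2j\pi\mathrm i\ \ (1\le j\le r),\qquad \lambda=\pm(2j-1)\pi\mathrm i\ \ (1\le j<r),\qquad \lambda=\pm\xi_j\ \ (1\le j\le\kappa).$$

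Here $\kappa=\lfloor(r-1)(r-2)/4\rfloor$, and the $\xi_j$, if there are any, come from Lemma 6.2 for $\Pi_{r-3}$. The first group lies on the line $\mu=1$ and the second on $\mu=-1$. Data on the three groups can be interpolated in turn by

$$f_1(s)+(\mu-1)f_2(s)+(\mu^2-1)f_3(s,\mu)\in\Pi_{r-1}.$$

The points are therefore independent for $\Pi_{r-1}$. They have $2r-1+\kappa=\lfloor(r^2+5r-2)/4\rfloor\ge n$ distinct nonzero $s$-coordinates.

Keep $n$ of these coordinates, $s_1,\dots,s_n$, together with their points. No nonzero element of $\Pi_{r-1}$ vanishes on all the lines $s=s_j$. We can thus add real points on these lines until the set is unisolvent. Apply Lemma 6.1 with $\chi=\prod_j(s-s_j)$.

The problem $M(\lambda)=-E(\lambda^2,e^{-\lambda})$ has exactly the $2n$ simple eigenvalues $\pm\sqrt{s_j}$. At each of them the first $r$ columns are dependent. All eigenvectors therefore lie in $\operatorname{span}(e_1,\dots,e_r)$. ∎

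## 7. Conclusions and outlook

For the three classes of delay problems considered, with fixed $\ell$ and $q$ and semisimple eigenvalues, the number of eigenvalues that deflation can be guaranteed to hold grows like $\sqrt n$. We have found it exactly for all indices when $d=q=1$, and for index one in the other two classes. The limit comes from the rank condition on the invariant pair, so it applies to every solver combined with this deflation.

Some questions remain. For defective eigenvalues our bounds on the rank $N_\ell$ hold, but we have not shown that a pair of index at most $\ell$ with that many columns exists. We have also not determined the worst case for incommensurate delays, or for $\ell>1$ in the settings of Sections 5 and 6.
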